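# Exponentially Precise Hamiltonian Learning from Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady states make it possible to characterize a large quantum device without resolving its dynamics. Existing guarantees for this approach need at least $\varepsilon^{-2}$ copies to reach precision $\varepsilon$, and they deteriorate as the device gets colder. We show that both limitations disappear when static control fields are chosen adaptively. Every local Hamiltonian on a lattice of $n$ qubits can be learned to precision $\varepsilon$ in each coupling from $\log n\cdot\mathrm{polylog}(1/\varepsilon)$ ground states. At inverse temperature $\beta$ the cost is multiplied by $1+(\beta\varepsilon)^{-2}$, and this dependence on temperature is optimal. The protocol uses only single-qubit fields of constant strength and single-qubit measurements, and it needs no genericity or gap assumption. We prove that non-adaptive or weak fields require $\Omega(\varepsilon^{-2})$ copies, so adaptivity gives an exponential advantage. With unrestricted controls we find the exact leading term: $m$ couplings take $(1+o(1))(m/n)\log_2(1/\varepsilon)$ ground states. Our main tool is a formula for the response of one qubit near a many-body level crossing, with errors that are uniform in the system size.

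## I. Introduction

A large quantum device is often easier to hold in equilibrium than to follow in time. Qi and Ranard [1] and Bairey, Arad and Lindner [2] observed that a state commuting with a local Hamiltonian imposes measurable linear constraints on its couplings. These constraints cannot fix the overall scale, and they can be badly conditioned.

Evans, Harper and Flammia [3] proposed to repair both defects by preparing steady states under several control fields and updating the estimate online. Their evidence for the benefit of control was numerical. Their rigorous bound, $\tilde O(n^{3k}/(\varepsilon\Delta)^{3/2})$ copies for a $k$-body Hamiltonian at infidelity $\varepsilon$, uses neither control nor adaptivity, and it depends on the gap $\Delta$ of the constraint matrix. They asked how far such bounds can be improved and what lower bounds hold.

Much of the later theory concerns copies of one fixed Gibbs state. Efficient algorithms are now known at every constant temperature [4–8]. In that model, however, $e^{\Omega(\beta)}(\beta\varepsilon)^{-2}\log n$ copies are necessary [5], and at zero temperature the couplings need not be identifiable.

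Control is better understood when the data come from time evolution, where it gives the Heisenberg limit [9,10]. Static single-qubit fields suffice there [11], and strong fields with isolated defects allow many couplings to be probed in parallel [12]. We use a similar arrangement of fields, but those protocols read a phase from a timed coherent evolution, which a steady state does not supply.

In equilibrium metrology, Abiuso et al. [13] showed that the Fisher information for one coupling is $O(\beta^2)$, and that a control making the lowest levels degenerate attains this (see also [14]). That control depends on the Hamiltonian, and it is in general a many-body operator. Feedback towards critical points and level crossings has been studied in models with a few parameters [15,16]. To our knowledge, no earlier protocol learns a general many-body Hamiltonian from steady states with $o(\varepsilon^{-2})$ copies.

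Section II presents our results and Section III discusses their limits. The appendices contain the formal statements, the pseudocode and all proofs.

### A. Problem statement

The unknown Hamiltonian on $n$ qubits is
$$H(c)=\sum_{a=1}^m c_aP_a,\qquad c\in[-1,1]^m .$$
The $P_a$ are known, distinct, non-identity Pauli operators of weight at most $k=O(1)$. Each qubit lies in at least one and at most $g$ of their supports.

Two qubits are adjacent if some support contains both. We write $d$ for the resulting distance and $v(r)$ for the largest number of qubits in a ball of radius $r$. A *lattice* Hamiltonian has $g=O(1)$ and $v(r)=O(r^D)$. A general $k$-body Hamiltonian has $m=O(n^k)$.

To take a sample, the learner chooses a control $V$ and receives one copy of
$$\rho_\beta(H+V)=e^{-\beta(H+V)}/\operatorname{Tr}e^{-\beta(H+V)} .$$
For $\beta=\infty$ this means any state supported on the ground space. A *single-qubit field of strength $B$* is a control $V=\sum_j b_j\cdot\sigma_j$ with all $|b_j|\le B$. A protocol is *adaptive* if $V$ may depend on earlier outcomes. The goal is an estimate with $\|\hat c-c\|_\infty\le\varepsilon$, with probability at least $1-\delta$, from as few copies $N$ as possible.

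## II. Results

### A. Summary of main results

Our main result is that adaptive single-qubit fields of constant strength learn every lattice Hamiltonian, at every $\beta\in(0,\infty]$, from
$$N=\Bigl(1+\frac1{\beta^2\varepsilon^2}\Bigr)\,\log\frac n\delta\;\mathrm{polylog}\frac1\varepsilon \tag{1}$$
copies. Cooling therefore reduces the cost, and for $\beta\ge1/\varepsilon$ the cost is polynomial in the number of digits requested. The classical processing takes time $\tilde O(n)\,\mathrm{poly}(1/\varepsilon)$ beyond reading the data.

The same protocol learns any $k$-body Hamiltonian from $\tilde O(n^k\log(1/\varepsilon))$ ground states, with fields of strength $\mathrm{poly}(n)$ independent of $\varepsilon$. The precise statements are Theorem 2 and Corollary 1.

### B. Using control fields to create a level crossing

Choose one qubit $o$ as a *probe* and give it an adjustable field $b$. Pin every other qubit $j$ along a signed coordinate axis $n_j$. We call this choice of probe and axes a *pattern* $p$. Up to a constant, the total Hamiltonian is
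$$H_p(b,c)=H(c)+b\cdot\sigma_o+B\sum_{j\ne o}(1-n_j\cdot\sigma_j). \tag{2}$$
If the pinned qubits were frozen in their preferred product state $|0\rangle$, the probe would see the field $b+\ell_p(c)$, where
$$\ell_p(c)\cdot\sigma=\sum_{a:\,o\in\operatorname{supp}P_a}c_a\langle0|P_a|0\rangle .$$
Its two levels would then cross at $b=-\ell_p(c)$.

For constant $B$ the pinned qubits fluctuate, and single-qubit fields cannot cancel their interactions. However, a level crossing imposes only three conditions [17], and $b$ has three components. We prove that the crossing survives exactly, at a point $w_p(c)$ that can be computed efficiently from $c$. With $u=b-w_p(c)$, the probe's magnetization is
$$\langle\sigma_o\rangle\approx s_p(c)-\tanh(\beta|u|)\,\frac u{|u|}, \tag{3}$$
where $s_p(c)$ is a small computable offset. At zero temperature, a constant number of copies reveals the direction to the crossing, however small $|u|$ is.

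### C. Using many probes at once

To obtain the $\log n$ in Eq. (1), we run extensively many probes together. Their levels then spread over a band that can be much wider than $B$. At positive temperature the system also contains extensively many excitations. Perturbation theory based on a global gap therefore does not apply.

Theorem 1 overcomes this by constructing quasi-local ladder operators for one probe and applying detailed balance to them in the actual state. It shows that changing the fields at distance $r$ affects Eq. (3) by an amount exponentially small in $r$, divided by $|u|$. A spacing of $O(\log(1/\varepsilon))$ between probes is enough.

### D. Adaptive estimation

Suppose each crossing is known to within a radius $\tau$. We place the probe field at two points a distance $2\tau$ from the current estimate and measure the direction to the crossing from each. Triangulation then halves $\tau$. The crossings of $O(m)$ patterns determine $c$ through a contraction mapping, which removes the bias due to finite $B$ to all orders.

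### E. Dealing with errors

Only the direction of the last term in Eq. (3) is used. In the low-temperature range of Theorem 2, the learner therefore needs only a lower bound on $\beta$, and the temperature may drift between copies.

When $\beta\ge g/\varepsilon$, each magnetization is needed only to constant accuracy. Unknown preparation and measurement errors below a constant threshold per probe then cause no error floor.

### F. Sample complexity lower bounds

For arbitrary controls and arbitrary measurements, Theorem 3 gives
$$N=\Omega\Bigl(\frac mn\log\frac1\varepsilon+\frac{\log m}{\beta^2\varepsilon^2}\Bigr). \tag{4}$$
The thermal term in Eq. (1) is thus optimal up to $\mathrm{polylog}(1/\varepsilon)$. Theorem 4 shows that unrestricted controls attain the first term, including its leading constant.

Theorem 3 also shows that both features of our fields are needed. Non-adaptive single-qubit fields of any strength require $\Omega(\varepsilon^{-2})$ copies, and so do adaptive fields of strength $1/2$.

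### G. Example: an exchange coupling

Let $H=c\,\sigma_1\cdot\sigma_2$ with $c>0$. Its ground state is the singlet, which says nothing about the size of $c$. Under the control $b\sigma_1^z-B\sigma_2^z$ with $B$ large, the two lowest energies are
$$c+b-B\qquad\text{and}\qquad-c-\sqrt{(B+b)^2+4c^2}.$$
They cross at $w=-cB/(B-c)$, where $\langle\sigma_1^z\rangle$ jumps from $1$ to nearly $-1$. Bisection finds $w$ one bit at a time, and then $c=wB/(w-B)$. The first-order estimate $c\approx-w$ would retain a bias of about $c^2/B$.

## III. Discussion

We have shown that the $\varepsilon^{-2}$ cost of steady-state learning and its exponential low-temperature penalty can both be removed by adaptive static fields.

Our bounds count copies, as those of [3–8] do. They do not bound the time needed to equilibrate. The Heisenberg limit [9] still forces a total time of order at least $1/\varepsilon$, but the protocol never has to time an evolution or track a phase. The states must be thermal or ground states, and the fields must be calibrated, since they set the scale of the estimate. We have not optimized the required field strength, and the constant in our proof is large.

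Two questions remain. Spacing the probes costs a factor $\log^D(1/\varepsilon)$, and we do not know whether bounded single-qubit fields can avoid it. It would also be useful to extend the response formula to metastable and time-averaged states.

## Appendix A: Equilibrium preliminaries

We write $\langle X\rangle=\operatorname{Tr}\rho X$ and $\|X\|_\rho=\|X\rho^{1/2}\|_2$. Then $|\langle X\rangle|\le\|X\|_\rho$ and $\|XX'\|_\rho\le\|X\|\,\|X'\|_\rho$. The following quantitative form of detailed balance is in the spirit of the classical stability inequalities for equilibrium states [18].

**Lemma 1.** *Let $\rho=\rho_\beta(\mathcal H)$ with $\beta\in(0,\infty]$, and let $\omega>0$. For arbitrary operators $X_\pm$ put $R_\pm=[\mathcal H,X_\pm]\mp\omega X_\pm$. Then*
$$\|X_-\|_\rho\le e^{-\beta\omega/4}\|X_-\|+\tfrac2\omega\|R_-\|_\rho, \tag{A1}$$
$$|\langle X_\pm\rangle|\le\tfrac1\omega\|R_\pm\|_\rho, \tag{A2}$$
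$$\bigl|\langle X_+X_-\rangle-e^{-\beta\omega}\langle X_-X_+\rangle\bigr|\le\tfrac2\omega\bigl(\|R_+\|_\rho\|X_-\|+\|R_-\|_\rho\|X_+\|\bigr). \tag{A3}$$

*Proof.* Equation (A2) follows from $\langle[\mathcal H,X_\pm]\rangle=0$. For the others, take a common eigenbasis of $\mathcal H$ and $\rho$, with eigenvalues $E_i$ and $\rho_i$. With $z_{ij}=E_i-E_j-\omega$,
$$(R_+)_{ij}=z_{ij}(X_+)_{ij},\qquad (R_-)_{ji}=-z_{ij}(X_-)_{ji}.$$

Consider the entries $(X_-)_{ji}\sqrt{\rho_i}$ of $X_-\rho^{1/2}$. Those with $|z_{ij}|\ge\omega/2$ have total 2-norm at most $\frac2\omega\|R_-\|_\rho$. The others satisfy $\rho_i\le e^{-\beta\omega/2}\rho_j$, so their total 2-norm is at most $e^{-\beta\omega/4}\|\rho^{1/2}X_-\|_2$. This proves (A1).

The difference in (A3) equals $\sum_{ij}(X_+)_{ij}(X_-)_{ji}(\rho_i-e^{-\beta\omega}\rho_j)$. We claim that
$$|\rho_i-e^{-\beta\omega}\rho_j|\le\tfrac2\omega|z_{ij}|(\rho_i+\rho_j).$$
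This is immediate if $|z_{ij}|\ge\omega/2$. Otherwise, the left side is zero for $\beta=\infty$, and for finite $\beta$ it is at most $\rho_j\beta|z_{ij}|e^{-\beta\omega/2}\le\frac2\omega|z_{ij}|\rho_j$.

Now absorb $z_{ij}$ into $X_+$ in the term containing $\rho_j$, and into $X_-$ in the term containing $\rho_i$. Cauchy–Schwarz gives (A3). ∎

We also use a standard *fixed-point principle*. Suppose a holomorphic map sends the unit ball of a finite-dimensional normed space into the ball of radius $1/4$. By Cauchy's estimate it is a contraction on the smaller ball. It therefore has a unique fixed point, reached by iterating from zero. If the map depends holomorphically on parameters, so does the fixed point.

In Appendices B–D we put
$$\lambda=B^{1/8}\ge C_0g .$$
Unless stated otherwise, implied constants depend only on $k$. The constant $C_0$ is chosen last and is large compared with them.

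## Appendix B: Response at a level crossing

Fix a pattern and an integer $r\ge1$, and write $\ell=\ell_p$. In this appendix we replace $d$ by the metric $\min(d,r)$, so that all distances are finite.

### 1. Construction of the normal form

On each pinned qubit, let $|0\rangle$ be the state along $n_j$. Put $\sigma_j^+=|1\rangle\langle0|$, $\sigma_j^-=|0\rangle\langle1|$ and $\sigma_S^\pm=\prod_{j\in S}\sigma_j^\pm$. The last term of Eq. (2) is $H_0=2B\sum_j\sigma_j^+\sigma_j^-$. Every operator has a unique expansion
$$X=\sum_{S,T}x_{S,T}\,\sigma_S^+\sigma_T^-,$$
where $S,T$ are sets of pinned qubits and $x_{S,T}$ is a $2\times2$ matrix on the probe.

Write $[X]_0=x_{\emptyset,\emptyset}$ and $[X]_+=\sum_{S\ne\emptyset}x_{S,\emptyset}\sigma_S^+$. We call $X$ *raising* if $X=[X]_+$, and *null* if it contains only terms with $1\le|T|\le k$. Null operators vanish on $\mathbb C^2\otimes|0\rangle$. For raising $X$, let $\mathcal NX=\sum_S|S|\,x_{S,\emptyset}\sigma_S^+$, so that $[H_0,X]=2B\,\mathcal NX$.

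With $\operatorname{rad}S=\max_{j\in S}d(o,j)$ and $\operatorname{rad}\emptyset=0$, define
$$\|X\|_{\rm bulk}=\max_j\sum_{S\cup T\ni j}\|x_{S,T}\|\lambda^{\operatorname{diam}(S\cup T)},\qquad
\|X\|_{\rm loc}=\sum_{S,T}\|x_{S,T}\|\lambda^{\operatorname{rad}(S\cup T)}.$$
Note that $\|X\|\le\|X\|_{\rm loc}$.

**Lemma 2.** *For complex $b,c$ with $|b|<\lambda^7$ and $\|c\|_\infty<\lambda^4$, there are a scalar $E$, a $2\times2$ matrix $h$, raising operators $G,F$ and null operators $W,Q$, all holomorphic in $(b,c)$, such that $\Omega=e^G(1+F)$ satisfies*
$$\Omega^{-1}H_p\,\Omega=E+h+H_0+W+Q. \tag{B1}$$
*The quantities $E,G,W$ have scalar coefficients and do not depend on $b$. Moreover,*
$$\|\mathcal NG\|_{\rm bulk},\ \|\mathcal NF\|_{\rm loc}=O(\lambda^{-1}),\qquad \|W\|_{\rm bulk},\ \|Q\|_{\rm loc}=O(\lambda^7),$$
$$\|h-(b+\ell(c))\cdot\sigma\|=O\bigl(g\lambda^{-3}\|c\|_\infty^2\bigr). \tag{B2}$$

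The first step of the proof is the Kirkwood–Thomas method [19], in the operator form developed in [20,21].

*Proof.* Put $J=g\lambda^5\le\lambda^6$.

*The pinned qubits.* Let $G=\sum_SG_S\sigma_S^+$ have scalar coefficients and $\|\mathcal NG\|_{\rm bulk}\le1$. The $\sigma_S^+$ commute, so only sets meeting $\operatorname{supp}P_a$ contribute to $e^{-G}P_ae^G$. Those sets satisfy $\sum|G_S|\lambda^{\operatorname{diam}S}\le k$.

Expand both exponentials. A term involving $S_1,\dots,S_t$ needs reordering only on $\operatorname{supp}P_a$. Reordering multiplies the sum of the coefficient norms by at most $3^k$ and leaves $T\subseteq\operatorname{supp}P_a$. The resulting supports have diameter at most $1+\sum_i\operatorname{diam}S_i$. The same bound holds for the radius if $P_a$ acts on $o$. Thus each $e^{-G}P_ae^G$ has total weight at most $3^k\lambda e^{2k}$.

Write $e^{-G}H(c)e^G=U+\Psi(G)$, where $U$ comes from the terms acting on $o$. Then $\|U\|_{\rm loc}=O(J)$.

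A qubit $j$ can occur in a term of $\Psi$ in two ways. It may lie in $\operatorname{supp}P_a$, which leaves at most $g$ choices of $a$. Or it may lie in some $S_i$, which leaves at most $g|S_i|$ choices. The factor $|S_i|$ is absorbed by $\mathcal N$, so
$$\|\Psi(G)\|_{\rm bulk}\le\lambda^4\cdot3^k\lambda e^{2k}\cdot(g+2g)=O(J).$$

The fixed-point principle, in the norm $\|\mathcal N\cdot\|_{\rm bulk}$, now solves $2B\,\mathcal NG=-[\Psi(G)]_+$ with $\|\mathcal NG\|_{\rm bulk}=O(J/B)$. Put $E=[\Psi]_0$ and $W=\Psi-[\Psi]_0-[\Psi]_+$. Then $W$ is null and $\|W\|_{\rm bulk}=O(J)$. Since $e^{-G}H_0e^G=H_0+2B\,\mathcal NG$,
$$e^{-G}H_pe^G=E+H_0+W+b\cdot\sigma+U .$$

*The probe.* For raising $F$ with $\|\mathcal NF\|_{\rm loc}\le1$, define
$$\Phi(F)=[W,F]+(b\cdot\sigma+U)(1+F),\qquad h(F)=[\Phi(F)]_0 .$$
When $|T|\le k$, reordering $\sigma_S^+\sigma_T^-\sigma_{S'}^+$ produces at most $2^k$ monomials and does not enlarge $T$. Hence $\|UF\|_{\rm loc}=O(J)$.

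Because $W$ has scalar coefficients, only pairs with $T\cap S'\ne\emptyset$ contribute to $[W,F]$. For these, the radius of the union is at most $\operatorname{rad}S'+\operatorname{diam}(S\cup T)$. Therefore
$$\|[W,F]\|_{\rm loc}\le2^{k+1}\|W\|_{\rm bulk}\|\mathcal NF\|_{\rm loc}=O(J).$$
It follows that $\|\Phi\|_{\rm loc}=O(\lambda^7)$ and $h=b\cdot\sigma+O(J)$.

The fixed-point principle solves $2B\,\mathcal NF=F\,h(F)-[\Phi(F)]_+$ with $\|\mathcal NF\|_{\rm loc}=O(1/\lambda)$. At this solution,
$$(H_0+W+b\cdot\sigma+U)(1+F)=(1+F)(H_0+W+h)+\Phi',$$
where $\Phi'=\Phi-[\Phi]_0-[\Phi]_+$ is null. Left multiplication by $F$ needs no reordering. Thus $Q=(1+F)^{-1}\Phi'$ is null and $\|Q\|_{\rm loc}=O(\lambda^7)$. This proves (B1).

*The first order.* All of $G,W,U,F$ vanish at $c=0$, and the part of $[U]_0$ linear in $c$ is $\ell(c)\cdot\sigma$. So $h-(b+\ell(c))\cdot\sigma$ vanishes to second order at $c=0$. It is $O(J)$ on the whole domain. The Schwarz lemma along complex lines bounds it by $O(J\|c\|_\infty^2\lambda^{-8})$, which is (B2). ∎

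None of the iterations refers to $r$, so neither do the operators they produce.

### 2. Location of the crossing

Write $h=h_0+\vec h\cdot\sigma$. For $\|c\|_\infty\le1$ and $|b|\le\lambda^7/2$, Eq. (B2) and Cauchy's estimate give
$$\partial_b\vec h=1+O(\lambda^{-9}),\qquad\partial_b^2h_0=O(\lambda^{-16}). \tag{B3}$$

**Lemma 3.** *For $\|c\|_\infty<\lambda^4$, the function $\vec h(\cdot,c)$ has a unique zero $w(c)$. Put $s(c)=\nabla_bh_0(w(c),c)$. On $[-1,1]^m$ the following hold.*

1. *Both $w$ and $s$ are real, and $|w|\le2g$.*
2. *With respect to $\|\cdot\|_\infty$, the function $w+\ell$ is $O(g\lambda^{-3})$-Lipschitz and $s$ is $O(g\lambda^{-10})$-Lipschitz.*
3. *Both can be evaluated to accuracy $\lambda^{7-4r}$ in $(2g)^{O(r)}$ arithmetic operations.*

*Proof.* The map $b\mapsto b-\vec h(b,c)$ sends the ball of radius $\lambda^7$ into one of radius $O(\lambda^6)$. The fixed-point principle gives $w$. Both $w$ and $s$ are holomorphic and bounded by $\lambda^7$.

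For complex $\|c\|_\infty\le2$, Eq. (B2) gives $|w+\ell|=O(g\lambda^{-3})$ and $|s|=O(g\lambda^{-10})$. Cauchy's estimate in $c$ proves item 2. On the real cube $|\ell|\le g$, so $|w|\le2g$.

For real $b,c$, the operator $H_p$ is Hermitian. By (B1), the two eigenvalues $E+h_0\pm(\vec h\cdot\vec h)^{1/2}$ of $E+h$ are eigenvalues of $H_p$. Hence $\vec h\cdot\vec h\ge0$ and $\nabla_bh_0$ is real. At $b=\operatorname{Re}w$, Eq. (B3) gives
$$\vec h\cdot\vec h=-|\operatorname{Im}w|^2\bigl(1+O(\lambda^{-9})\bigr).$$
This forces $\operatorname{Im}w=0$ and completes item 1.

For item 3, expand $w$ and $s$ in powers of $c$. On the unit cube the part of degree $t$ is at most $\lambda^{7-4t}$, so we may truncate at degree $r$.

Suppose only the couplings in a set $\mathcal C$ are nonzero. By induction over the iterations, $G$ is a sum over the connected components of $\mathcal C$, and $F,h$ involve only the component acting on $o$. A monomial can therefore occur in $w$ or $s$ only if its terms form a connected cluster acting on $o$. Each term overlaps at most $kg$ others, so there are $(2g)^{O(r)}$ such monomials of degree at most $r$.

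Each cluster has at most $kr$ qubits. We find its coefficients by running the iterations for $G$, $F$ and $w$ on those qubits, using power series in $b$ and the cluster's couplings truncated at degree $r+1$. Every iteration fixes one more order, and the cost per cluster is $e^{O(r)}$. ∎

### 3. Magnetization of the probe

The next theorem makes Eq. (3) precise. For nondegenerate ground states, insensitivity to distant perturbations is known from [22]. Here we need it arbitrarily close to a degeneracy, and also at positive temperature.

**Theorem 1.** *Let $c\in[-1,1]^m$ and let $b$ be real, with $|b|\le\lambda^2$ and $u=b-w(c)\ne0$. Let $\mathcal H=H_p(b,c)+V'$, where $V'$ is a single-qubit field of strength $2B$ on the qubits at distance at least $r$ from $o$. If $1/B\le\beta\le\infty$, then in the state $\rho_\beta(\mathcal H)$,*
$$\langle\sigma_o\rangle=s(c)-\tanh(\beta|u|)\Bigl(\frac u{|u|}+O(B^{-1})\Bigr)+O\Bigl(\frac\eta{|u|}\Bigr),$$
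*where $\eta=B(\lambda^{-r}+e^{-\beta B/2})$.*

*Proof.* Write $\tilde X=\Omega X\Omega^{-1}$, and let $G_j$ be the part of $G$ whose sets contain $j$. Since $G$ commutes with $F$ and with matrices $x$ on the probe,
$$\widetilde{x\sigma_S^+}=(1+F)\,x\sigma_S^+(1+F)^{-1},\qquad
\tilde\sigma_j^-=(1+F)e^{G_j}\sigma_j^-e^{-G_j}(1+F)^{-1}.$$
Their norms are $O(\|x\|)$ and $O(1)$.

The commutator $[V',\sigma_S^+]$ has norm at most $4B|S|$, and it vanishes unless $\operatorname{rad}S\ge r$. So $\|[V',F]\|=O(B\lambda^{-r})$ and $\|[V',G_j]\|=O(B\lambda^{d(o,j)-r})$. Consequently, for $d(o,j)<r$,
$$\|[V',\tilde x]\|=O(B\lambda^{-r}\|x\|),\qquad\|[V',\tilde\sigma_j^-]\|=O(B\lambda^{d(o,j)-r}). \tag{B4}$$

*Step 1: there are almost no dressed excitations near the probe.* Define
$$\xi=\max_{j\ne o}\lambda^{-d(o,j)}\|\tilde\sigma_j^-\|_\rho .$$
Every monomial of a null operator ends in some $\sigma_l^-$. Hence
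$$\|\tilde X\|_\rho=O(\xi\|X\|_{\rm loc})\quad\text{for null }X. \tag{B5}$$

By (B1), $[\mathcal H,\tilde\sigma_j^-]=-2B\tilde\sigma_j^-+R_j$, where $R_j=[\tilde W+\tilde Q+V',\tilde\sigma_j^-]$. For a monomial of $W$ or $Q$,
$$[x\sigma_S^+\sigma_T^-,\sigma_j^-]=[x\sigma_S^+,\sigma_j^-]\,\sigma_T^- .$$
This vanishes unless $j\in S$. After conjugation by $\Omega$, its $\rho$-norm is $O(\|x\|\lambda^{d(o,l)}\xi)$ for any $l\in T$.

For $W$ use $d(o,l)\le d(o,j)+\operatorname{diam}(S\cup T)$, and for $Q$ use $d(o,l)\le\operatorname{rad}(S\cup T)$. Together with (B4), this gives
$$\|R_j\|_\rho=\lambda^{d(o,j)}\,O(\lambda^7\xi+B\lambda^{-r})\qquad\text{for }d(o,j)<r .$$
Apply (A1) with $\omega=2B$ to these $j$, and use $\|\tilde\sigma_j^-\|=O(1)$ for the rest. We obtain $\xi=O(e^{-\beta B/2}+\lambda^{-r}+\xi/\lambda)$. Since $\lambda$ is large,
$$\xi=O(\eta/B). \tag{B6}$$

*Step 2: the dressed probe is thermal.* A matrix $x$ on the probe commutes with $H_0$ and $W$, and $[Q,x]$ is null. Equations (B4)–(B6) give
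$$\bigl\|[\mathcal H,\tilde x]-\widetilde{[h,x]}\bigr\|_\rho=O(\eta\|x\|). \tag{B7}$$

By (B3), $\vec h=u+O(\lambda^{-9}|u|)$. The number $\nu=(\vec h\cdot\vec h)^{1/2}$ is real, as in Lemma 3, and equals $|u|(1+O(\lambda^{-9}))$. The matrices $\zeta=\vec h\cdot\sigma/\nu$ and $\zeta_0=u\cdot\sigma/|u|$ both square to one. They are conjugate by $(1+\zeta\zeta_0)/2=1+O(\lambda^{-9})$.

Conjugating the ladder operators of $\zeta_0$ by this matrix gives $x_\pm$ with
$$[h,x_\pm]=\pm2\nu x_\pm,\qquad x_\pm x_\mp=(1\pm\zeta)/2 .$$
The basis $\{1,\zeta,x_+,x_-\}$ and its dual basis have norms $O(1)$.

Apply (A2) and (A3) with $X_\pm=\tilde x_\pm$ and $\omega=2\nu$, using (B7). They give
$$\langle\tilde x_\pm\rangle=O(\eta/\nu),\qquad 1+\langle\tilde\zeta\rangle=e^{-2\beta\nu}\bigl(1-\langle\tilde\zeta\rangle\bigr)+O(\eta/\nu).$$
By linearity, every $x$ satisfies
$$\langle\tilde x\rangle=\tfrac12\operatorname{Tr}\bigl[(1-\tanh(\beta\nu)\zeta)\,x\bigr]+O(\|x\|\eta/\nu). \tag{B8}$$

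*Step 3: the physical probe.* Differentiate (B1) with respect to $b_\alpha$ and conjugate by $\Omega$. This gives
$$\sigma_o^\alpha+[H_p,\Theta]=\widetilde{\partial_\alpha h}+\widetilde{\partial_\alpha Q},\qquad\Theta=(\partial_\alpha F)(1+F)^{-1}.$$
Cauchy's estimate gives $\|\mathcal N\partial_\alpha F\|_{\rm loc}=O(1/B)$ and $\|\partial_\alpha Q\|_{\rm loc}=O(1)$. By stationarity,
$$\langle[H_p,\Theta]\rangle=-\langle[V',\Theta]\rangle=O(\lambda^{-r}).$$
Also $\langle\widetilde{\partial_\alpha Q}\rangle=O(\xi)$ by (B5). Both terms are $O(\eta/|u|)$, because $|u|\le B$. Equation (B8) with $x=\partial_\alpha h$ now yields
$$\langle\sigma_o^\alpha\rangle=\partial_\alpha h_0-\tanh(\beta\nu)\,\frac{\vec h\cdot\partial_\alpha\vec h}\nu+O(\eta/|u|).$$

By (B3), the fraction is $u_\alpha/|u|+O(\lambda^{-9})$. Concavity of $\tanh$ gives $\tanh(\beta\nu)=\tanh(\beta|u|)(1+O(\lambda^{-9}))$. Finally, $\nabla_bh_0=s+O(|u|/B^2)$, and $\tanh(\beta|u|)\ge|u|/(2B)$. These estimates prove the theorem. ∎

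## Appendix C: Pseudocode for the main algorithm

For each term $a$, choose a probe $o_a\in\operatorname{supp}P_a$, and let $\alpha_a$ be the axis of $P_a$ on that qubit. For each choice of signs $z$ on $\operatorname{supp}P_a\setminus\{o_a\}$, define a pattern $p=(a,z)$. It pins each of those qubits $j$ along $z_j$ times the axis of $P_a$ at $j$, and all remaining non-probe qubits along the positive third axis. There are at most $2^{k-1}m$ patterns. We now write $\ell(c)$ and $w(c)$ for the lists of all $\ell_p(c)$ and $w_p(c)$.

**Lemma 4.** *There is a linear map $\mathcal D$ with $\mathcal D\ell(c)=c$ and $\|\mathcal Dy\|_\infty=O(g)\max_p|y_p|$. It reads only component $\alpha_a$ of $y_{(a,z)}$.*

*Suppose $|\hat w_p-w_p(c)|\le\tau$ for all $p$. Starting from $c'=0$, iterate*
$$c'\leftarrow\operatorname{clip}_{[-1,1]^m}\bigl(c'+\mathcal D(w(c')-\hat w)\bigr), \tag{C1}$$
*evaluating $w$ to accuracy $\tau$. After $O(\log(2+1/\tau))$ steps, $\|c'-c\|_\infty\le C_1g\tau$, where $C_1\ge1$ depends only on $k$.*

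*Proof.* Let $(\mathcal Sy)_a$ be the average over $z$ of $\prod_jz_j$ times component $\alpha_a$ of $y_{(a,z)}$. Then $(\mathcal S\ell(c))_a$ is the sum of $c_{a'}$ over those $P_{a'}$ that agree with $P_a$ on its support and equal $1$ or $\sigma^z$ elsewhere.

Thus $\mathcal S\ell=1+\Gamma$, where $\Gamma_{aa'}\ne0$ only if $P_a$ is a proper restriction of $P_{a'}$. Each entry of $(1+\Gamma)^{-1}=\sum_{t<k}(-\Gamma)^t$ is bounded by the number of chains of subsets of a $k$-element set. Each row has at most $g$ nonzero entries. Take $\mathcal D=(1+\Gamma)^{-1}\mathcal S$.

With $f=w+\ell$, the error before clipping is
$$\mathcal D\bigl(f(c')-f(c)\bigr)+O(g\tau).$$
By Lemma 3, the first term is at most $O(g^2\lambda^{-3})\|c'-c\|_\infty\le\frac12\|c'-c\|_\infty$. Clipping does not increase the error. ∎

Colour the terms greedily so that terms of equal colour have probes at distance greater than $r$. This needs at most $\min\{m,g\,v(r)\}$ colours. Split the patterns of each colour into at most $2^{k-1}$ *groups*, each containing at most one pattern per term.

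To run a group, apply each pattern's fields on the support of its term, and pin all other qubits along the positive third axis. For $r\ge2$ these supports are disjoint. From the viewpoint of any one pattern, the total Hamiltonian has the form $H_p+V'$ of Theorem 1, up to a constant.

> **Algorithm 1.** Adaptive location of level crossings
>
> 1. Set $\tau=2g$ and $\hat w_p=0$ for all $p$.
> 2. Compute $\hat c$ from $\hat w$ by (C1). If $C_1g\tau\le\varepsilon$, return $\hat c$.
> 3. For $i=1,2$, run every group with probe fields $b_p^{(i)}=\hat w_p+2\tau e_i$, where $e_1,e_2,e_3$ are the coordinate vectors. Take $N_\tau$ copies per setting.
> 4. On each copy, measure each probe along a uniformly random axis $\alpha$. Let $\hat\mu_p^{(i)}$ be the average of $3\cdot(\text{outcome})\cdot e_\alpha$.
> 5. For each $p$, let $\Pi_i$ project onto the plane orthogonal to $s_p(\hat c)-\hat\mu_p^{(i)}$. Set
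> $$\hat w_p\leftarrow(\Pi_1+\Pi_2)^{-1}\bigl(\Pi_1b_p^{(1)}+\Pi_2b_p^{(2)}\bigr).$$
> 6. Halve $\tau$ and go to step 2.

The algorithm aborts if a step is undefined or if a field would exceed $B$. The number $N_\tau$ is fixed in Eq. (D1) below.

## Appendix D: Sample complexity

**Theorem 2.** *For every $k$ there are constants $C_0,\gamma>0$ with the following property. Let $\varepsilon,\delta\in(0,\frac12)$, $B\ge(C_0g)^8$ and $5B^{-1}\log(B/\varepsilon)\le\beta\le\infty$. Put*
$$r=19+\Bigl\lceil\frac{16\log(1/\varepsilon)}{\log B}\Bigr\rceil,\qquad L=\lceil\log(g/\varepsilon)\rceil .$$
*For every $c\in[-1,1]^m$, Algorithm 1 returns $\hat c$ with $\|\hat c-c\|_\infty\le\varepsilon$, with probability at least $1-\delta$. It uses single-qubit fields of strength $B$, $O(L)$ adaptive rounds, and*
$$N=O\Bigl(\min\{m,g\,v(r)\}\Bigl(L+\frac{g^2}{\beta^2\varepsilon^2}\Bigr)\log\frac{mL}\delta\Bigr)$$
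*copies. Its classical cost is $O(nN)+m(g/\varepsilon)^{O(1)}$ arithmetic operations.*

*The guarantee persists if each copy has its own unknown inverse temperature of at least $\beta$, and if each probe's Bloch vector is displaced by up to $\gamma\min\{1,\beta\varepsilon/g\}$ before the measurement axis is drawn.*

*Proof.* We show by induction that $|\hat w_p-w_p(c)|\le\tau$ for all $p$. This holds initially by Lemma 3. At termination it gives the required accuracy by Lemma 4.

There are $O(L)$ rounds. Throughout, $\tau\ge\varepsilon/(2C_1g)\ge\varepsilon/\lambda$. The evaluation error in Lemma 3 is at most $\varepsilon/B^2$, which is at most $\tau/(C_0B)$. In a round with radius $\tau$, put
$$\theta=\min\{1,\beta\tau\}\ge\tau/B,\qquad N_\tau=\Bigl\lceil C(\gamma\theta)^{-2}\log\frac{mL}\delta\Bigr\rceil, \tag{D1}$$
where $C$ is a sufficiently large constant.

Fix a pattern and write $u_i=b^{(i)}-w(c)$. Then $\tau\le|u_i|\le3\tau$ and $|b^{(i)}|\le8g\le\lambda^2$. Theorem 1 applies to every copy, and its $\tanh$ factor is at least $\theta/2$. There are three further sources of error.

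*Other probes and thermal excitations.* Our choices of $r$ and $\beta$ give $\eta\le2B\varepsilon^2\lambda^{-19}$. Since $\varepsilon\le\lambda\tau$,
$$\eta/|u_i|\le2\tau/(B\lambda)\le2\theta/C_0 .$$

*The offset.* By Lemmas 3 and 4, the computed value of $s(\hat c)$ differs from $s(c)$ by
$$O(g^2\lambda^{-10}\tau)+\tau/(C_0B)=O(\theta/C_0).$$

*Sampling and displacement.* Given the past, each vector averaged in step 4 is bounded, and its mean is the displaced Bloch vector. The displacement is $O(\gamma\theta)$. By the Azuma–Hoeffding inequality and a union bound over $O(mL)$ averages, every average is within $\gamma\theta$ of the average of its conditional means, except with probability $\delta$.

Combining these estimates, for some $\bar t_i\ge\theta/2$,
$$s(\hat c)-\hat\mu^{(i)}=\bar t_i\Bigl(\frac{u_i}{|u_i|}+O(\kappa)\Bigr),\qquad\kappa=\gamma+1/C_0 .$$
Its unit vector $y_i$ is therefore within $O(\kappa)$ of $u_i/|u_i|$, and $|\Pi_iu_i|=O(\kappa\tau)$.

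The line through $b^{(1)}$ and $b^{(2)}$ is at distance $\sqrt2\,\tau$ from the old estimate, and hence at least $(\sqrt2-1)\tau$ from $w(c)$. Thus
$$|u_1\times u_2|\ge2\sqrt2(\sqrt2-1)\tau^2\ge\tau^2,$$
so the sine of the angle between $u_1$ and $u_2$ is at least $1/9$. For small $\kappa$, the least eigenvalue $1-|y_1\cdot y_2|$ of $\Pi_1+\Pi_2$ is bounded below by an absolute constant. The new estimate satisfies
$$\hat w-w(c)=(\Pi_1+\Pi_2)^{-1}(\Pi_1u_1+\Pi_2u_2)=O(\kappa\tau).$$
This is at most $\tau/2$ when $\gamma$ is small and $C_0$ is large, which closes the induction.

Each round has $O(\min\{m,g\,v(r)\})$ settings. Summing over rounds gives $\sum\theta^{-2}=O(L+g^2/(\beta\varepsilon)^2)$, which proves the bound on $N$. Finally, $\log(2g)\le\frac18\log B$, so each of the $O(mL^2)$ evaluations costs $(2g)^{O(r)}=(g/\varepsilon)^{O(1)}$. ∎

For high temperatures we use the following theorem of Haah, Kothari and Tang [5]. For constant $k,g$ there is a constant $\beta_c>0$ such that, for known $\beta\le\beta_c$, the couplings can be learned from $O((\beta\varepsilon)^{-2}\log(n/\delta))$ copies of $\rho_\beta(H)$. Their algorithm uses estimates of the $\langle P_a\rangle$ and runs in time linear in the size of the data.

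**Corollary 1.** *Adaptive single-qubit fields and single-qubit measurements achieve the following.*

1. *For lattice Hamiltonians, Eq. (1) holds at every known $\beta\in(0,\infty]$, with a field strength depending only on $k$ and $g$.*
2. *For constant $g$, any interaction graph and any fixed $x>0$, a constant field strength gives Eq. (1) with $\mathrm{polylog}(1/\varepsilon)$ replaced by $O(\varepsilon^{-x})$.*
3. *Any $k$-body Hamiltonian can be learned from $\tilde O(n^k\log(1/\varepsilon))$ ground states, with fields of strength $\mathrm{poly}(n)$.*

*Proof.* Item 3 is Theorem 2 with $m=O(n^k)$. In items 1 and 2, implied constants may depend on $g$ and $B$. For $\beta\ge5B^{-1}\log(B/\varepsilon)$, apply Theorem 2. For item 2, use $v(r)\le(kg)^r$ and take $B$ large. For $\beta\le\beta_c$, apply [5].

In the remaining range, $\beta_c<\beta=O(\log(1/\varepsilon))$. It is therefore enough to use $O(\varepsilon^{-2}\log(n/\delta))$ copies. We do this with the linear constraints of [2,3].

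For a pattern $p=(a,z)$, let $(\alpha_a,\alpha',\alpha'')$ be the axes in cyclic order. Pin the probe as well, along $\alpha''$. Stationarity of $\sigma_o^{\alpha'}$ reads
$$\sum_{a'}K_{pa'}c_{a'}=-B\langle\sigma_o^{\alpha_a}\rangle,\qquad K_{pa'}=\tfrac1{2i}\bigl\langle[P_{a'},\sigma_o^{\alpha'}]\bigr\rangle .$$
In the pinned product state, the left side is component $\alpha_a$ of $\ell_p(c)$, so $\mathcal DK=1$ there.

In the actual state, (A1) gives $\|\sigma_j^-\|_\rho\le e^{-\beta_cB/2}+2g/B$ for every $j$. Every $k$-qubit marginal is therefore within $O(e^{-\beta_cB/2}+g/B)$ of the pinned state, with a constant depending only on $k$. Each row of $K$ has at most $g$ nonzero entries. For a large constant $B$ it follows that $\|\mathcal DK-1\|_{\infty\to\infty}\le\frac14$.

Estimating $K$ and the right sides to a small multiple of $\varepsilon$ now determines $c$ to within $\varepsilon$. Patterns whose probes are more than distance 2 apart can run together, so $O(1)$ settings suffice. All observables have weight at most $k$. Random single-qubit Pauli measurements estimate them from $O(\varepsilon^{-2}\log(n/\delta))$ copies [3, Theorem 3]. ∎

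## Appendix E: Lower bounds

The protocols in this appendix may keep a quantum memory and make joint measurements. Each control is specified classically. For the lower bounds at $\beta=\infty$, we supply the uniform mixture of ground states.

**Theorem 3.** *Let $\varepsilon\le\frac16$ and $m\ge3$. Suppose a protocol uses $N$ copies and succeeds with probability at least $\frac23$ for every $c$. With arbitrary controls,*
$$N\ge\frac{m\log_2(1/\varepsilon)-1}n\qquad\text{and}\qquad N=\Omega\Bigl(\frac{\log m}{\beta^2\varepsilon^2}\Bigr).$$
*Suppose also that the terms include $\sigma_1^x,\sigma_1^y,\sigma_1^z$ and that the controls are single-qubit fields. If the fields are non-adaptive, or if they have strength at most $\frac12$, then $N=\Omega(\varepsilon^{-2})$ uniformly in $\beta$.*

The first bound is a standard dimension count. The second is an adaptive, many-hypothesis form of the bound in [13].

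*Proof.* *Counting.* Every $n$-qubit state is at most $2^n$ times the maximally mixed state. By complete positivity, the probability of any set of outputs is at most $2^{nN}$ times its probability when all copies are maximally mixed. The cube contains $\lceil1/\varepsilon\rceil^m$ points at mutual distance greater than $2\varepsilon$, and their sets of correct outputs are disjoint. Hence $\frac23\varepsilon^{-m}\le2^{nN}$.

*Temperature.* For any $V$, put $\psi(t)=\log\operatorname{Tr}e^{-\beta(V+tP_a)}$. Duhamel's formula and Hölder's inequality give $\psi''\le\beta^2$. The relative entropy therefore satisfies
$$S\bigl(\rho_\beta(V+tP_a)\,\|\,\rho_\beta(V)\bigr)=\psi(0)-\psi(t)+t\psi'(t)\le\beta^2t^2/2 .$$
Compare the hypotheses $H=3\varepsilon P_a$ and $H=0$. Given the control, a new copy is in a product state with the memory. Each copy thus adds at most $\frac92\beta^2\varepsilon^2$ to the relative entropy, and processing cannot increase it.

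The $m$ nonzero hypotheses have disjoint sets of correct outputs. One of these sets has probability at most $1/m$ under $H=0$. It follows that $\frac92N\beta^2\varepsilon^2\ge\frac23\log m-\log2$.

*Restricted fields.* Compare $H=x\cdot\sigma_1$ with $H=(x+3\varepsilon e_1)\cdot\sigma_1$. Each copy is a product state, and only its first factor $\rho(u)$ depends on $x$, through $u=x+b_1$.

The eigenvalues of $\sqrt{\rho(u)}$ are $(1+e^{\pm2\beta|u|})^{-1/2}$. Their derivatives are at most $\beta e^{-\beta|u|}\le1/|u|$, and the eigenprojectors have derivatives $O(1/|u|)$. Integrating when $|u|\ge6\varepsilon$, and using the trivial bound otherwise, gives
$$\bigl\|\sqrt{\rho(u)}-\sqrt{\rho(u+3\varepsilon e_1)}\bigr\|_2^2=O(\varepsilon^2/|u|^2).$$
The root fidelity of the two copies is therefore at least $1-O(\varepsilon^2/|u|^2)$.

For weak fields take $x=e_3$, so that $|u|\ge\frac12$ for every control. Each copy multiplies the root fidelity of the learner's two possible states by at least $1-O(\varepsilon^2)$.

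For non-adaptive fields draw $x$ uniformly from $[-\frac12,\frac12]^3$. The function $|u|^{-2}$ is locally integrable in three dimensions, so $\mathbb E|x+b_1|^{-2}=O(1)$ for every $b_1$. Averaging also over the learner's random choices, some $x$ has final root fidelity at least $1-O(N\varepsilon^2)$.

In both cases, success requires trace distance at least $\frac13$, and hence $N=\Omega(\varepsilon^{-2})$. ∎

Our last result shows that the counting bound is sharp. The construction slightly deforms an error-correcting code so that its ground state records the binary digits of the couplings. It uses strong nonlocal controls and joint measurements, and serves only to identify the information-theoretic limit.

**Theorem 4.** *Let $\beta=\infty$, $t=\lceil2\log_2(m+1)\rceil$ and $q=\lceil\log_2(2/\varepsilon)\rceil\le n-t$. With unrestricted controls,*
$$N=\Bigl\lceil\frac m{\lfloor(n-t)/q\rfloor}\Bigr\rceil$$
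*copies suffice, for any $\delta>0$. Hence, if $n\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$, the optimal number of copies is $(1+o(1))\frac mn\log_2\frac1\varepsilon$.*

*Proof.* Put $P_0=1$. Conjugate $\sigma_1^z,\dots,\sigma_t^z$ by a random Clifford unitary. A fixed non-identity Pauli operator commutes with all of them with probability at most $2^{-t}$. By a union bound, some choice detects every product $P_aP_{a'}$ with $a\ne a'$. The encoding isometry $\mathcal W_0$ of that stabilizer code has $n-t$ logical qubits and satisfies
$$\mathcal W_0^\dagger P_aP_{a'}\mathcal W_0=\delta_{aa'}\qquad(0\le a,a'\le m).$$

Take a batch $\mathcal A$ of at most $\lfloor(n-t)/q\rfloor$ terms. Give each $a\in\mathcal A$ its own $q$ logical qubits, and put $A_a=\sum_{i=1}^q2^{-i}\sigma^z_{a,i}$. Every number in $[-1,1]$ is within $\varepsilon/2$ of an eigenvalue of $A_a$.

For small $\vartheta>0$, let $\mathcal W$ be the isometric part of $\mathcal W_0-\vartheta\sum_{a\in\mathcal A}P_a\mathcal W_0A_a$. Taking the isometric part changes this operator by $O(\vartheta^2)$, where constants may now depend on $m$. Hence $\mathcal W^\dagger H\mathcal W=-2\vartheta\sum_{a\in\mathcal A}c_aA_a+O(\vartheta^2)$. Apply the control
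$$V=\vartheta^{-2}(1-\mathcal W\mathcal W^\dagger)+\vartheta\,\mathcal W\Bigl(\sum_{a\in\mathcal A}A_a^2\Bigr)\mathcal W^\dagger .$$

Write a unit vector as $\mathcal W\phi+\chi$, with $\chi$ orthogonal to the range of $\mathcal W$. Its energy is
$$\vartheta\langle\phi|\Lambda|\phi\rangle+\vartheta^{-2}\|\chi\|^2+O(\|\chi\|+\vartheta^2),\qquad\Lambda=\sum_{a\in\mathcal A}\bigl[(A_a-c_a)^2-c_a^2\bigr].$$
Compare a ground state with the encoded minimizer of $\Lambda$. This gives $\|\chi\|=O(\vartheta)$. Since $\vartheta^{-2}\|\chi\|^2-O(\|\chi\|)\ge-O(\vartheta^2)$, it also gives $\langle\phi|\Lambda-\Lambda_{\min}|\phi\rangle=O(\vartheta)$.

A logical basis state with some $|A_a-c_a|>\varepsilon$ lies at least $\frac34\varepsilon^2$ above $\Lambda_{\min}$. Measuring one ground state in the encoded basis therefore returns the whole batch to accuracy $\varepsilon$, except with probability $O(\vartheta/\varepsilon^2)$. Choose $\vartheta$ small and use one copy per batch.

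The asymptotic statement follows from $n/k\le m=O(n^k)$ and Theorem 3. ∎
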